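# Information Rate of Partially Observed Signal Transduction Channels in the Large-Population Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information rate of a receptor population with hidden states is usually replaced by that of a linear noise approximation. We determine the limit of the true rate as the population size $N$ grows. The result covers stationary reaction networks, including nonlinear ones with feedback, under three main conditions: no reaction changes both input and output, the state concentrates where all rates are smooth and positive, and the past of each signal locates the state on the scale $N^{-1/2}$. These conditions hold for receptors with any strongly connected state graph driven by $N$ two-state senders, and for a class of oscillating and bistable networks. Suppose that the stationary laws converge and that the signals are sampled at intervals $\Delta\to0$ with $N\Delta\to\tau\in[0,\infty]$. Then the true rate converges to that of an explicit Gaussian channel, which depends on $\tau$ through a compound Poisson Fisher information. The standard linear noise formula is the case $\tau=\infty$, a recently proposed reaction-based formula is the case $\tau=0$, and in general neither is correct in between. For a three-state receptor we find the spectral efficiency in closed form, and show that two effects predicted by the standard approximation disappear under continuous observation.

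## I. Introduction

A cell senses its surroundings through receptor proteins that jump between conformations at rates set by a ligand concentration, a light level or a voltage. Only part of this motion is visible downstream. An ion channel may have several closed states, and the cell sees one current summed over thousands of channels. The output is therefore a hidden Markov process. The mutual information (MI) rate has a closed form for fully observed receptors with IID inputs [2], [3], but no general closed form is known when states are hidden.

Hessler, Eckford and Thomas [1] approached this problem through the linear noise approximation (LNA). They replaced large populations of senders and receptors by a Gaussian process and computed its spectral efficiency, the MI per unit bandwidth. They found that the spectrum depends on whether the sensitive transitions are observable, and that two sensitive transitions can act superadditively. The same replacement is widely used for reaction networks, following Tostevin and ten Wolde [4]. Its usual justification is Kurtz's central limit theorem [5]. However, convergence in distribution on a finite interval does not imply convergence of MI, and it does not control the long-time limit that defines a rate.

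The replacement can in fact fail. Hartich and Seifert [6] showed that the LNA can discard information held in binding events. Calculations on jump trajectories [7]–[9] revealed a gap between the true and Gaussian rates that persists at large copy numbers. Moor et al. [10] traced the gap to the merging of different reactions into one noise term. They proposed a *reaction-based* Gaussian formula and supported it for linear networks. Reinhardt et al. [11] tested both formulas numerically, and suggested that the standard one may describe readouts that cannot distinguish single reactions. To our knowledge, neither formula has been proved to be the limit of the true rate for a general class of networks.

The main contribution of this paper is such a limit theorem, under assumptions (A1)–(A3) below and for signals that no reaction changes simultaneously. The limit is always the rate of a Gaussian channel, but which channel it is depends on the number of reactions per sampling interval. The two existing formulas are the endpoints of a one-parameter family. The theorem does not require a stable steady state. For the receptors of [1], with senders that switch at a finite rate, it shows that the LNA is asymptotically exact when $1/N\ll\Delta\ll1$. It also explains the low-frequency advantage whose mechanism was left open there.

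Several ideas in the proof are borrowed. Birch [12] bounded entropy rates by revealing a hidden state. Goggin [13] obtained convergence of conditional expectations by a change of measure, and Le Cam and Yang [14] studied Gaussian limits under loss of information. Our long-time estimate uses the quantization argument of universal coding [15]. For a random walk with jumps $\pm1$, the dependence of Fisher information on the sampling interval was studied by Duval and Hoffmann [16].

## II. System model

### A. Physical model

Our main example is the **receptor channel**. Each of $N$ senders turns on at rate $\gamma p$ and off at rate $\gamma(1-p)$, where $0<p<1$. The input $X$ is the fraction of senders that are on. The concentration $x=x_L+(x_H-x_L)X$ has mean $\bar x$ and variance $\sigma^2/N$, where $\sigma^2=p(1-p)(x_H-x_L)^2$. (In [1] the senders are redrawn at each time step. Here they have correlation time $1/\gamma$.)

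Each of $N$ receptors moves on a finite, strongly connected graph. Edge $k$ leaves state $i(k)$ at rate $\alpha_k+\beta_k(x-\bar x)$, which is positive for $x_L\le x\le x_H$. The output $Z$ consists of integer combinations of the occupancy fractions, such as the fraction of open channels.

More generally, let $Y(t)\in N^{-1}\mathbb Z^d$, $t\in\mathbb R$, be a stationary Markov jump process, with conserved quantities eliminated. Reaction $k\in\{1,\dots,m\}$ fires at rate $N\lambda_k^N(Y)$ and changes $Y$ by $\zeta_k/N$, where $\zeta_k\in\mathbb Z^d$. If $\zeta$ is the matrix with columns $\zeta_k$ and $n(t)$ is the vector of reaction counts on $(0,t]$, then
$$Y(t)=Y(0)+\zeta n(t)/N .$$
The input and output are $X=C_XY$ and $Z=C_ZY$, for integer matrices $C_X$ and $C_Z$. **Throughout, no reaction changes both $X$ and $Z$.** We write $U=C_UY$ for any of the three readouts $X$, $Z$ and $XZ=(X,Z)$.

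The signals are sampled at the times $j\Delta$, $j\in\mathbb Z$. Let $U_{(0,T]}$ and $U_{\le0}$ denote the samples in the indicated ranges. The information rate, in nats per unit time, is
$$R_{N,\Delta}=\lim_{T\to\infty}\frac1T I(X_{(0,T]};Z_{(0,T]}).\tag{1}$$
The value $\Delta=0$ means that complete paths are observed.

### B. Assumptions

The letter $c$ denotes constants independent of $N$ and $\Delta$. We assume the following for all large $N$.

* **(A1) Rates.** The $\lambda_k^N$ are polynomially bounded, uniformly in $N$. On a neighborhood of a compact set $\mathcal K$, we have $\lambda_k^N=\lambda_k+O(1/N)$ uniformly, with $\lambda_k$ positive and $C^2$. The set $\mathcal K$ is forward invariant under the flow $\phi_t$ of $\dot y=\zeta\lambda(y)$.
* **(A2) Confinement.** For every $q$, $\sup_NE|Y(0)|^q<\infty$ and $\Pr[Y(0)\notin\mathcal K]=O(N^{-q})$.
* **(A3) Tracking.** For $U=X$ and $U=Z$, and for $0<\Delta\le\Delta_0$,
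$$H\big(\lfloor\sqrt N\,Y(0)\rfloor\ \big|\ U_{\le0}\big)\le c .$$

Assumption (A3) holds if $Y(0)$ can be estimated from $U_{\le0}$ with mean square error $O(1/N)$, because an integer vector with bounded second moment has bounded entropy. Section III-B gives deterministic criteria for all three assumptions.

By changing the $\lambda_k$ away from $\mathcal K$, we take them to be $C^2$ on $\mathbb R^d$, bounded above and away from zero, with bounded derivatives. Then (A1), (A2) and stationarity give
$$\|\lambda_k^N(Y(t))-\lambda_k(Y(t))\|_q=O(1/N)\quad\text{for every }q.\tag{2}$$

### C. The limiting Gaussian channel

Let $\Gamma$ have columns $\sqrt{\lambda_k}\,\zeta_k$, and let $G$ have rows $\nabla\lambda_k^\top/\sqrt{\lambda_k}$. Then $A=\Gamma G$ is the Jacobian of the drift.

A readout sees reaction $k$ as a jump $v_k$, the $k$th column of $V=C_U\zeta$. For $0<\tau<\infty$, let $n_1,\dots,n_m$ be independent Poisson variables with means $a_k=\tau\lambda_k$, and put $\xi_k=(n_k-a_k)/\sqrt{a_k}$. Define the **resolution matrix**
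$$J_U^\tau=\operatorname{Cov}\big(E[\xi\mid Vn]\big),\qquad 0\preceq J_U^\tau\preceq I.\tag{3}$$
This is the normalized Fisher information about the reaction rates in one observed increment. At the endpoints we define:

* $J_U^\infty$ is the orthogonal projection onto the row space of $C_U\Gamma$. It retains only net fluxes.
* $J_U^0$ is the orthogonal projection onto the span of the vectors $(\sqrt{\lambda_k}\,\mathbf 1\{v_k=v\})_k$, $v\ne0$. It retains the flux of each type of visible jump.

Since $X$ and $Z$ see disjoint sets of reactions, $J_XJ_Z=0$ and $J_{XZ}=J_X+J_Z$.

Fix $y\in\mathcal K$ and evaluate all matrices along $\phi_t(y)$. With independent standard Brownian motions $B$ and $B_U$, consider
$$dW=G\eta\,dt+dB,\qquad d\eta=\Gamma\,dW,\qquad d\mathsf U=J_U^{1/2}dW+(I-J_U)^{1/2}dB_U,\tag{4}$$
all started at zero. Here $\eta$ is the usual LNA, $W$ holds the fluctuations of the individual reaction counts, and $\mathsf U$ is a noisy observation of $W$. The error covariance of the Kalman–Bucy filter for $\eta$ solves
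$$\dot\Sigma_U=A\Sigma_U+\Sigma_UA^\top+\Gamma\Gamma^\top-(\Sigma_UG^\top+\Gamma)J_U(G\Sigma_U+\Gamma^\top),\qquad\Sigma_U(0)=0.\tag{5}$$

Let $\Sigma_0=\operatorname{Cov}\eta$. By the Girsanov and innovations theorems [17], the laws of $W$ and $\mathsf U$ on $[0,T]$ have relative entropies
$$D(y)=\tfrac12\int_0^T\operatorname{tr}(G\Sigma_0G^\top)\,dt,\qquad D^U(y)=\tfrac12\int_0^T\operatorname{tr}\big(J_UG(\Sigma_0-\Sigma_U)G^\top\big)\,dt\tag{6}$$
with respect to Wiener measure. The pair of observations $(\mathsf X,\mathsf Z)$ has the filter (5) with $J_X+J_Z$, so its relative entropy is $D^{XZ}(y)$. Hence the MI between $\mathsf X$ and $\mathsf Z$ on $[0,T]$ is
$$\mathcal I_T^\tau(y)=D^{XZ}-D^X-D^Z=\int_0^T(e_X+e_Z-e_{XZ})\,dt,\qquad e_U=\tfrac12\operatorname{tr}(J_U^\tau G\Sigma_UG^\top).\tag{7}$$

## III. Results

### A. Limit of the information rate

**Theorem 1.** *Assume (A1)–(A3), and that no reaction changes both $X$ and $Z$. Let $N\to\infty$ with $\Delta=\Delta_N\ge0$, $\Delta\to0$ and $N\Delta\to\tau\in[0,\infty]$. Suppose that the law of $Y(0)$ converges weakly to $\mu$. Then*
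$$\lim_{N\to\infty}R_{N,\Delta}=R(\tau):=\lim_{T\to\infty}\frac1T\int\mathcal I_T^\tau(y)\,\mu(dy).\tag{8}$$
*The function $R$ is finite, continuous and nonincreasing on $[0,\infty]$.*

By (A2), the laws of $Y(0)$ always converge along subsequences, and $\mu$ is supported on $\mathcal K$.

The proof rests on three lemmas. We use the function $\ell(a,b)=a\log(a/b)-a+b\ge0$, which satisfies
$$\ell(a,b)\le\frac{(a-b)^2}{b},\qquad\Big|\ell(a,b)-\frac{(a-b)^2}{2b}\Big|\le\frac{|a-b|^3}{b^2}.\tag{9}$$
If counting processes have intensities $a_k(t)$ under $P$ and $b_k(t)$ under $Q$, with $b_k$ bounded above and away from zero, then $D(P\|Q)=E_P\int\sum_k\ell(a_k,b_k)\,dt$ [17].

**Lemma 1.** *The matrix $J_U^\tau$ is continuous in $(\tau,\lambda)\in[0,\infty]\times(0,\infty)^m$ and nonincreasing in $\tau$.*

*Proof.* All estimates below are uniform for $\lambda$ in compact sets. For $0<\tau<\infty$, write (3) as a sum over the values of $Vn$. Each term is continuous, and the tail $|Vn|>M$ contributes at most $E[|\xi|^2;|Vn|>M]$. This gives continuity.

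*The limit $\tau\to0$.* For each visible jump $v\neq0$, let $n_v=\sum_{k:v_k=v}n_k$, with mean $a_v$. If $J^0\theta=0$, multinomial splitting gives $E[\theta\cdot\xi\mid(n_v)_v]=0$, and hence $E[\theta\cdot\xi\mid Vn]=0$. If $J^0\theta=\theta$, then $\theta\cdot\xi$ is a combination of the variables $(n_v-a_v)/\sqrt{a_v}$. Now $n_v=\mathbf 1\{Vn=v\}$ unless at least two reactions occur, so $E(n_v-\mathbf 1\{Vn=v\})^2=O(\tau^2)$. Thus $\theta\cdot\xi$ is within $O(\sqrt\tau)$ in $L^2$ of a function of $Vn$. Therefore $J^\tau\to J^0$.

*The limit $\tau\to\infty$.* If $J^\infty\theta=\theta$, then $\theta\cdot\xi$ is a function of $Vn$. Since $V$ is an integer matrix, the kernel of $J^\infty$ is spanned by vectors $\theta_k=z_k/\sqrt{\lambda_k}$ with $z\in\mathbb Z^m$ and $Vz=0$. For $w\in\mathbb Z_+^m$ put
$$\pi_w=\prod_k\frac{n_k(n_k-1)\cdots(n_k-w_k+1)}{a_k^{w_k}},\qquad\text{so that}\quad E[\pi_w\,g(n)]=E\,g(n+w).\tag{10}$$
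The positive and negative parts of $z$ satisfy $Vz^+=Vz^-$, so $E[\pi_{z^+}-\pi_{z^-}\mid Vn]=0$. Expanding the product gives $\pi_w=1+\sum_kw_k(n_k-a_k)/a_k+O(1/\tau)$ in $L^2$. Hence
$$\theta\cdot\xi=\sqrt\tau\,(\pi_{z^+}-\pi_{z^-})+O(\tau^{-1/2}),$$
and $\|E[\theta\cdot\xi\mid Vn]\|_2=O(\tau^{-1/2})$. Therefore $J^\tau\to J^\infty$.

*Monotonicity.* We follow the argument of [19]. For partial sums $S_l$ of IID real variables with finite variance, $l\le l'$, and centered $g(S_l)$, Dembo, Kagan and Shepp [18] proved that
$$\|E[g(S_l)\mid S_{l'}]\|_2^2\le(l/l')\,\|g(S_l)\|_2^2 .$$
This also applies to integer vectors, which embed additively in $\mathbb R$. Write $n$ as a sum of $l'$ IID Poisson vectors, and let $n'$ be the sum of the first $l$. Set $g=E[\theta\cdot(n-En)\mid Vn]$, and define $g'$ likewise from $n'$. By exchangeability, $E[g'\mid Vn]=(l/l')g$. Hence $\|g\|_2^2/l'\le\|g'\|_2^2/l$, which says that $J^\tau\preceq J^{\tau l/l'}$. Continuity completes the proof. ∎

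In the next two lemmas $\Delta>0$, and $T$ is rounded up to a multiple of $\Delta$. The rounding affects none of the limits.

**Lemma 2.** *In the setting of Theorem 1, for fixed $T$,*
$$I\big(X_{(0,T]};Z_{(0,T]}\mid Y(0)\big)\to\int\mathcal I_T^\tau\,d\mu .$$

*Proof.* Let $P$ be the joint law of $Y(0)$ and the counts $n$ on $[0,T]$. Let $Q$ give $Y(0)$ the same law, but make the $n_k$ conditionally independent Poisson processes with intensities $N\lambda_k(\phi_tY(0))$. Put
$$L_N=\frac{dP}{dQ},\qquad L_N^U=E_Q[L_N\mid Y(0),U_{(0,T]}],\qquad D_N=E_Q\ell(L_N,1),\qquad D_N^U=E_Q\ell(L_N^U,1).$$
Under $Q$, the signals $X$ and $Z$ are independent given $Y(0)$. So the MI in the lemma equals $D_N^{XZ}-D_N^X-D_N^Z$, and it suffices to prove that $D_N^U\to\int D^U d\mu$. Write $\eta_N(t)=\sqrt N\,(Y(t)-\phi_tY(0))$.

*Step 1: the complete record.* Work under $P$. The martingale
$$M(t)=N^{-1/2}\zeta\Big(n(t)-N\int_0^t\lambda^N(Y)\,ds\Big)$$
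has jumps of size $O(N^{-1/2})$. By (A1), (A2) and Burkholder's inequality, all moments of $\sup_{t\le T}|M(t)|$ are bounded in $N$. By (2) and Gronwall's inequality, the same holds for $\eta_N$. Taylor expansion then gives, with errors in $L^2$,
$$\eta_N(t)=\int_0^tA\eta_N\,ds+M(t)+O(N^{-1/2}),\qquad\frac{d\langle M\rangle}{dt}=\Gamma\Gamma^\top+O(N^{-1/2}).$$
Variation of constants and the Itô isometry show that $E[\eta_N\eta_N^\top\mid Y(0)]-\Sigma_0\to0$ in $L^1$, uniformly on $[0,T]$. Using (9), and the fact that $D(y)$ is bounded and continuous,
$$D_N=E_P\int_0^TN\sum_k\ell\big(\lambda_k^N(Y),\lambda_k(\phi_tY(0))\big)dt=\tfrac12E_P\int_0^T|G\eta_N|^2dt+o(1)\to\int D\,d\mu.\tag{11}$$

*Step 2: the likelihood ratio.* Now work under $Q$, conditioned on $Y(0)=y_N$, where $y_N\in\mathcal K$ and $y_N\to y$. Write $\lambda_k$ for $\lambda_k(\phi_ty_N)$, and define
$$dW_{N,k}=\frac{dn_k-N\lambda_k\,dt}{\sqrt{N\lambda_k}} .$$
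Then $\langle W_N\rangle_t=tI$ and $\eta_N=\int\Gamma\,dW_N$ exactly. By Doob's inequality, $\sup|\eta_N|$ is bounded in probability. So, with probability tending to one, $Y$ stays in the neighborhood in (A1), and
$$\varepsilon_k:=\frac{\lambda_k^N(Y(t-))}{\lambda_k}-1=\frac{(G\eta_N(t-))_k}{\sqrt{N\lambda_k}}+O\Big(\frac{1+|\eta_N(t-)|^2}{N}\Big).$$
The likelihood formula for counting processes gives
$$\begin{aligned}\log L_N&=\sum_k\int\varepsilon_k\,(dn_k-N\lambda_kdt)+\sum_k\int\big(\log(1+\varepsilon_k)-\varepsilon_k\big)dn_k\\&=\int G\eta_N(t-)\cdot dW_N-\tfrac12\int|G\eta_N|^2dt+o(1)\end{aligned}$$
in probability. Indeed, the discarded martingales have predictable variation $O(1/N)$, and the other discarded terms are $O(N^{-1/2})$.

By the Itô isometry, the last two integrals are approximated in $L^1$, uniformly in $N$, by Riemann sums that are polynomials in finitely many increments of $W_N$. These increments converge in law to those of a standard Brownian motion $W$. Hence, jointly with the increments,
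$$L_N\Rightarrow L=\exp\Big(\int G\eta\cdot dW-\tfrac12\int|G\eta|^2dt\Big),\qquad\eta=\int\Gamma\,dW .$$
This $L$ is the density, with respect to Wiener measure, of the law of $W$ in (4). Since $L_N\ge0$ and $EL_N=EL=1$, the $L_N$ are uniformly integrable.

*Step 3: conditioning on the samples.* Under $Q$, the counts in different sampling intervals are independent. Let $\xi_j$ be the normalized count vector of interval $j$, and let $\hat\xi_j$ be its conditional expectation given the increment of $U$ on that interval. The mean counts are $N\Delta(\lambda(\phi_{j\Delta}y)+o(1))$. By Lemma 1, uniformly in $j$,
$$\operatorname{Cov}\hat\xi_j=\operatorname{Cov}(\xi_j,\hat\xi_j)=J(j\Delta)+o(1),\qquad J(t):=J_U^\tau(\phi_ty).$$
A normalized Poisson variable with mean $a$ has fourth moment $3+1/a$. Therefore
$$\sum_jE|\sqrt\Delta\,\xi_j|^4=O(\Delta+1/N)\to0,\tag{12}$$
and Jensen's inequality gives the same bound for $\hat\xi_j$.

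Define $\mathsf U$ from the Brownian motion $W$ by the last equation of (4), and let $\hat W=\int J^{1/2}d\mathsf U$. By Lyapunov's theorem, the partial sums of $\sqrt\Delta\,(\xi_j,\hat\xi_j)$ converge to $(W,\hat W)$ in finite-dimensional distributions. The process $W-\hat W$ is independent of $\mathsf U$ and has covariance $(I-J)\,dt$.

Let $\theta$ be a step function and $\theta_j=\theta(j\Delta)$. Then $\int\theta\cdot dW_N=\sqrt\Delta\sum_j\theta_j\cdot\xi_j+o(1)$ in $L^2$. Given the samples, the variables $\sqrt\Delta\,\theta_j\cdot(\xi_j-\hat\xi_j)$ are independent and centered. The sum of their conditional variances has mean tending to $\int\theta^\top(I-J)\theta\,dt$, and its variance tends to zero by (12). The sum of their conditional fourth moments tends to zero in $L^1$. Applying Lyapunov's theorem conditionally,
$$E\big[e^{i\int\theta\cdot dW_N}\mid U_{(0,T]}\big]-\exp\Big(i\sqrt\Delta\sum_j\theta_j\cdot\hat\xi_j-\tfrac12\int\theta^\top(I-J)\theta\,dt\Big)\to0$$
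in probability. The second term converges in law to $E[e^{i\int\theta\cdot dW}\mid\mathsf U]$. Consequently, for each real-valued finite linear combination $F$ of such exponentials,
$$\big(L_N,\,F(W_N),\,E[F(W_N)\mid U_{(0,T]}]\big)\Rightarrow\big(L,\,F(W),\,E[F(W)\mid\mathsf U]\big).$$

These $F$ are dense in $L^1$ of Wiener measure. Choose one with $E|L-F(W)|<\epsilon$. By uniform integrability, $E|L_N-F(W_N)|<\epsilon$ for large $N$. Conditional expectation contracts $L^1$, and $\epsilon$ is arbitrary, so
$$(L_N,L_N^U)\Rightarrow(L,L^U),\qquad L^U=E[L\mid\mathsf U].\tag{13}$$

*Step 4: relative entropies.* Since (13) holds along every sequence $y_N\to y$ of possible initial states in $\mathcal K$, it also holds after averaging over $Y(0)$, with $y\sim\mu$ in the limit. The function $\ell$ is nonnegative and lower semicontinuous. By Fatou's lemma and (6),
$$\liminf D_N^U\ge\int D^Ud\mu,\qquad\liminf\,(D_N-D_N^U)=\liminf E_Q\ell(L_N,L_N^U)\ge\int(D-D^U)\,d\mu .$$
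Together with (11), these inequalities force $D_N^U\to\int D^Ud\mu$. ∎

It remains to remove the conditioning on $Y(0)$. The entropy of $Y(0)$ is of order $\log N$, so bounding its effect by its entropy is not enough. The next lemma gives a bound independent of $N$. The reason is that two initial states driven by the same reaction record stay a constant distance apart, even if the flow is unstable.

**Lemma 3.** *Under (A1)–(A3), for $1\le T\le N$ and each readout $U$,*
$$g_U:=I\big(Y(0);U_{(0,T]}\mid U_{\le0}\big)\le c\log(T+2),$$
*where $c$ is also independent of $T$.*

*Proof.* Let $\tilde Y=\lfloor\sqrt{NT}\,Y(0)\rfloor/\sqrt{NT}$. The samples $U_{(0,T]}$ are determined by $U(0)$ and the record $n$ on $[0,T]$. Hence
$$g_U\le H(\tilde Y\mid U_{\le0})+I\big(Y(0);n\mid\tilde Y,U_{\le0}\big).$$
Given $\lfloor\sqrt NY(0)\rfloor$, the vector $\tilde Y$ takes at most $(\sqrt T+2)^d$ values. So (A3) bounds the first term by $c+d\log(\sqrt T+2)$.

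Let $Q_{\tilde Y}$ be the law of counting processes with intensities $N\lambda_k(\tilde Y+\zeta n(t-)/N)$. Given $Y(0)$, the record is independent of $U_{\le0}$. The variational bound on MI therefore bounds the second term by
$$E\,D(P_{n|Y(0)}\|Q_{\tilde Y})=E\int_0^TN\sum_k\ell\big(\lambda_k^N(Y(t)),\ \lambda_k(Y(t)+\tilde Y-Y(0))\big)\,dt .$$
By (2), (9) and $|\tilde Y-Y(0)|^2\le d/(NT)$, this is at most $cNT\big(N^{-2}+(NT)^{-1}\big)\le2c$. ∎

*Proof of Theorem 1.* First let $\Delta>0$. By (A2), $H(Y(0))<\infty$. So each sampled readout has a finite entropy rate $h_U$ per unit time, and $R_{N,\Delta}=h_X+h_Z-h_{XZ}$. By stationarity and the Markov property,
$$Th_U=H(U_{(0,T]}\mid U_{\le0})=H(U_{(0,T]}\mid Y(0))+g_U.\tag{14}$$
Thus
$$TR_{N,\Delta}=I\big(X_{(0,T]};Z_{(0,T]}\mid Y(0)\big)+g_X+g_Z-g_{XZ}.$$
By Lemmas 2 and 3, every limit point $R^*$ of $R_{N,\Delta}$ satisfies
$$\Big|R^*-\frac1T\int\mathcal I_T^\tau\,d\mu\Big|\le\frac{c\log(T+2)}T\qquad(T\ge1).\tag{15}$$
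Letting $T\to\infty$ shows that both limits in (8) exist, are finite, and agree.

Next consider $\Delta=0$, with $N$ fixed. For integer $T$ and step $2^{-l}$, (14) shows that $TR_{N,2^{-l}}$ is within $2H(Y(0))$ of the MI between the samples in $(0,T]$. That MI is at most $H(Y(0))+D_N$, and as $l\to\infty$ it increases to the MI between the paths. Dividing by $T$ and letting $T\to\infty$, we find that $R_{N,0}$ exists and equals $\lim_lR_{N,2^{-l}}$. Choose $l=l(N)$ with $N2^{-l}\to0$ and $|R_{N,2^{-l}}-R_{N,0}|\le1/N$. This reduces the claim to the previous case.

The bound (15) is uniform in $\tau$, and $\mathcal I_T^\tau(y)$ is jointly continuous by Lemma 1. So $R$ is continuous.

Finally, if $J'\preceq J$, then $J'^{1/2}=KJ^{1/2}$ for a contraction $K$. Given the observation $\mathsf U$ with matrix $J$, the process $\int K\,d\mathsf U+\int(I-KK^\top)^{1/2}dB'$, with new independent noise $B'$, is an observation with matrix $J'$. Apply this separately to $\mathsf X$ and $\mathsf Z$. Lemma 1 and data processing show that $\mathcal I_T^\tau$, and hence $R(\tau)$, is nonincreasing in $\tau$. ∎

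### B. Networks that satisfy the assumptions

Call a network *bounded* if the process and the flow both stay in a compact convex set $\mathcal S$, on which $\lambda_k^N=\lambda_k+O(1/N)$ with $\lambda_k\in C^2$. Call a fixed point $\bar y$ *regular* if it is interior to the state space, all $\lambda_k(\bar y)$ are positive, and all eigenvalues of $A(\bar y)$ have negative real part.

**Proposition 1.** *Assumptions (A1)–(A3) hold in each of the following cases.*

*(a) The network is bounded. All rates are positive on a compact, forward invariant set $\mathcal K\subset\operatorname{int}\mathcal S$, and $\phi_t(\mathcal S)\subset\operatorname{int}\mathcal K$ for some $t$. For $U=X$ and $U=Z$ there is a $t_0$ such that*
$$|\phi_{t_0}y-\phi_{t_0}y'|\le\tfrac14|y-y'|+c\sup_{0\le s\le t_0}|C_U(\phi_sy-\phi_sy')|\qquad(y,y'\in\mathcal K).\tag{16}$$

*(b) The network is bounded, and a regular fixed point $\bar y$ attracts all of $\mathcal S$.*

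*(c) The rates $\lambda_k^N=\lambda_k$ are affine on the nonnegative orthant, and there is a regular fixed point $\bar y$.*

*In cases (b) and (c), $\mu=\delta_{\bar y}$.*

Condition (16) is a form of incremental detectability [20]. The estimator in the proof is of moving-horizon type [21].

*Proof.* (a) By the Burkholder and Gronwall inequalities, $\epsilon=\sup_{s\le t}|Y(s)-\phi_sY(0)|$ satisfies $\|\epsilon\|_q=O(N^{-1/2})$ for fixed $t$ and $q$. Since $\phi_t(\mathcal S)$ lies at positive distance from the complement of $\mathcal K$, stationarity and Markov's inequality give (A2).

Let $t_1=\Delta\lceil t_0/\Delta\rceil$. On bounded time intervals, the time derivative of $\phi_sy-\phi_sy'$ is $O(|y-y'|)$. So for small $\Delta$, (16) holds with $t_1$ in place of $t_0$, with $\frac13$ in place of $\frac14$, and with the supremum restricted to sampling times.

Put $\hat y=E[Y(0)\mid U_{\le0}]$ and $\delta=\|Y(0)-\hat y\|_2$. Let $y'\in\mathcal K$ be a measurable minimizer of
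$$\psi(y)=\tfrac13|y-\hat y|+c\max_{0\le j\Delta\le t_1}|C_U\phi_{j\Delta}y-U(j\Delta)| .$$
When $Y(0)\in\mathcal K$, the triangle inequality gives
$$|\phi_{t_1}y'-\phi_{t_1}Y(0)|\le\psi(y')+\psi(Y(0))\le2\psi(Y(0))\le\tfrac23|Y(0)-\hat y|+c\epsilon .$$
Thus $\phi_{t_1}y'$ estimates $Y(t_1)$ from the samples up to $t_1$ with $L^2$ error at most $\frac23\delta+O(N^{-1/2})$. By stationarity this error is at least $\delta$. Hence $\delta=O(N^{-1/2})$, and (A3) follows.

(b) Let $\Pi\succ0$ solve $A^\top\Pi+\Pi A=-I$, and let $\mathcal K$ be a small ball about $\bar y$ in the $\Pi$-norm. The flow contracts this norm exponentially on $\mathcal K$, so (16) holds for large $t_0$. By compactness, $\phi_t(\mathcal S)\subset\operatorname{int}\mathcal K$ for large $t$. So (a) applies, and $\mathcal K$ can be arbitrarily small.

(c) Take the same $\mathcal K$, and set $w=\sqrt N(y-\bar y)$ and $F=(1+w^\top\Pi w)^q$. The generator maps $F$ to
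$$\nabla F\cdot Aw+O\big((1+|w|)^{2q-1}\big)\le c-F/c .$$
The Foster–Lyapunov bound [22] gives $EF\le c^2$ in stationarity. So $\|Y(0)-\bar y\|_{2q}=O(N^{-1/2})$ for every $q$, which implies (A2) and (A3). ∎

Every receptor channel falls under (b). The sender fraction tends to $p$, the receptor generator then tends to an irreducible one, and the Jacobian is block triangular with stable blocks.

Condition (16) also holds, by compactness, if $y\mapsto(C_U\phi_sy)_{s\le t_0}$ is injective on $\mathcal K$ with injective derivative. For example, take a ring of species in which $y_i$ is activated at rate $h_i(y_{i-1})(1-y_i)$ and deactivated at rate $y_i$. Assume $h_i\in C^2$, $h_i>0$ and $h_i'\ne0$ on $[0,1]$, and take $\mathcal K=[\epsilon,1-\epsilon]^d$ with $\epsilon$ small. The trajectory of $y_i$ determines that of $y_{i-1}$, both for the flow and for its linearization. So Theorem 1 applies to any two species of the ring. This class contains ring oscillators and bistable switches.

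### C. Stable steady states

At a fixed point, define
$$\Psi(\omega)=I+G(i\omega-A)^{-1}\Gamma,\qquad\Phi_J(\omega)=I-J+J^{1/2}\Psi\Psi^*J^{1/2}.$$
The matrix $\Phi_J$ is the spectral density of the observation $d\mathsf U/dt$ in (4).

**Theorem 2.** *In Theorem 1, suppose that $\mu=\delta_{\bar y}$ for a regular fixed point $\bar y$. Then*
$$R(\tau)=\frac1{4\pi}\int_{-\infty}^\infty\log\frac{\det\Phi_{J_X^\tau}\,\det\Phi_{J_Z^\tau}}{\det\Phi_{J_X^\tau+J_Z^\tau}}\,d\omega.\tag{17}$$

*Proof.* Fix a readout and omit the subscript. The coefficients in (5) are constant, so the filter error $\Sigma(t)$ is nondecreasing. It is bounded by the stationary covariance of $\eta$, and therefore converges to a stationary solution $\Sigma$. Put $K=\Sigma G^\top+\Gamma$ and
$$A_c=A-KJG=\Gamma(I-J)G-\Sigma G^\top JG .$$
The stationary equation can be written as
$$A_c\Sigma+\Sigma A_c^\top+\Gamma(I-J)\Gamma^\top+\Sigma G^\top JG\Sigma=0 .$$
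Suppose that $v^*A_c=sv^*$ with $v\neq0$ and $\operatorname{Re}s>0$. Multiplying this equation by $v^*$ and $v$ gives $v^*\Sigma=0$ and $v^*\Gamma(I-J)=0$. Then $v^*A_c=0$, a contradiction. So all eigenvalues of $A_c$ have nonpositive real part.

The stationary equation also reads $KJK^\top=\Gamma\Gamma^\top-(i\omega-A)\Sigma-\Sigma(i\omega-A)^*$. Substitution shows that $\Phi_J=\Xi\Xi^*$, where $\Xi=I+J^{1/2}G(i\omega-A)^{-1}KJ^{1/2}$. Moreover, $\det\Xi=\det(i\omega-A_c)/\det(i\omega-A)$. We use the principal value identity
$$\int\log\frac{|i\omega-s|^2}{|i\omega-s'|^2}\,d\omega=2\pi\big(|\operatorname{Re}s|-|\operatorname{Re}s'|\big).$$
It gives
$$\frac1{4\pi}\int\log\det\Phi_J\,d\omega=\tfrac12\operatorname{tr}(A-A_c)=\lim_{t\to\infty}e_U(t)+\tfrac12\operatorname{tr}(\Gamma JG).$$
The last term is linear in $J$, so it cancels in the combination (7). ∎

At $\tau=\infty$, the identity $C_U\Gamma\Psi=i\omega\,C_U(i\omega-A)^{-1}\Gamma$ turns (17) into the Gaussian MI rate between $C_X\eta$ and $C_Z\eta$. This is the standard LNA formula [1], [4]. At $\tau=0$, each type of visible jump is observed separately. This is the reaction-based prescription of [10], with reactions that produce the same visible jump merged.

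### D. Receptor channels

Let $\bar Y_i$ be the mean occupancies at concentration $\bar x$. In this subsection $A$, $\Gamma$, $\Psi$, $\Phi_J$ and $J=J_Z^\tau$ are formed from the receptor reactions alone. Put
$$u_k=\beta_k\sqrt{\bar Y_{i(k)}/\alpha_k},\qquad S_x(\omega)=\frac{2\gamma\sigma^2}{\gamma^2+\omega^2}.$$

**Corollary 1.** *For every receptor channel, if $\Delta\to0$ and $N\Delta\to\tau$, then*
$$R_{N,\Delta}\to\frac1{4\pi}\int\log\big(1+S_x(\omega)\kappa_\tau(\omega)\big)\,d\omega,\qquad\kappa_\tau=u^\top\Psi^*J^{1/2}\Phi_J^{-1}J^{1/2}\Psi u.\tag{18}$$

*Proof.* Let $\tilde x$ be the scaled concentration fluctuation, whose spectrum is $S_x$. At frequency $\omega\neq0$, the receptor observation is $J^{1/2}\Psi(u\tilde x+\dot B)+(I-J)^{1/2}\dot B_Z$. The sender observation contains the net sender flux, so it determines $\tilde x$, and it is independent of the receptor noises. The ratio in (17) is therefore
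$$\det\big(\Phi_J+S_xJ^{1/2}\Psi uu^\top\Psi^*J^{1/2}\big)\big/\det\Phi_J=1+S_x\kappa_\tau.\qquad∎$$

For scalar $Z$,
$$\kappa_\infty=\frac{|C_Z(i\omega-A)^{-1}\Gamma u|^2}{|C_Z(i\omega-A)^{-1}\Gamma|^2}.$$
So $\frac12\log(1+S_x\kappa_\infty)$ is the partially observed spectral efficiency of [1], with the white input spectrum replaced by $S_x$.

**One observable pair of edges.** Suppose that $Z$ changes through two opposite reactions, each with stationary flux $a$. Let $\mathbf e_\pm=(1,\pm1)^\top/\sqrt2$. On these two reactions,
$$J=\mathbf e_-\mathbf e_-^\top+\chi(a\tau)\,\mathbf e_+\mathbf e_+^\top,\qquad\chi(s)=\frac{\operatorname{Var}E[n_++n_-\mid n_+-n_-]}{2s},$$
where $n_\pm$ are independent Poisson variables with mean $s$. In terms of modified Bessel functions (compare [16]),
$$\chi(s)=\frac s2\Big(e^{-2s}\sum_{z\in\mathbb Z}\frac{(I_{z-1}(2s)+I_{z+1}(2s))^2}{I_z(2s)}-4\Big),\qquad\frac1{1+4s}\le\chi(s)\le\min\Big(1,\frac1{2s}\Big).\tag{19}$$
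The formula follows from (10) and $\Pr[n_+-n_-=z]=e^{-2s}I_z(2s)$. For the lower bound, regress $n_++n_-$ on $(n_+-n_-)^2$. Their covariance is $2s$, and the latter has variance $2s+8s^2$. For the upper bound, (10) gives $E[n_+n_-\mid n_+-n_-]=s^2$. Hence $n_++n_--2s$ has the same conditional mean as $-(n_+-s)(n_--s)/s$, which has variance one.

**Three states.** Take the chain $1\leftrightarrow2\leftrightarrow3$ of [1], with $Z=Y_3$. Let $a=\alpha_{23}\bar Y_2$ and $a'=\alpha_{12}\bar Y_1$ be the visible and hidden fluxes. Put $r=\alpha_{12}+\alpha_{21}$, $b=\beta_{12}\bar Y_1-\beta_{21}\bar Y_2$, and
$$w_+=\beta_{23}\bar Y_2+\frac{\alpha_{23}b}{i\omega+r},\qquad w_-=\beta_{32}\bar Y_3,\qquad\nu=\frac{2a'\alpha_{23}^2}{a(\omega^2+r^2)}.$$

**Corollary 2.** *For the three-state receptor channel, with $\chi=\chi(a\tau)$,*
$$\kappa_\tau(\omega)=\frac{|w_+-w_-|^2+\chi|w_++w_-|^2+2\chi\nu w_-^2}{a\,\big(2+(1+\chi)\nu\big)}.\tag{20}$$

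*Proof.* The observation determines $\eta_3$. With $\dot B_h$ the normalized noise of the two hidden edges,
$$(i\omega+r)\eta_2=b\tilde x+\sqrt{2a'}\,\dot B_h-(i\omega+\alpha_{12})\eta_3 .$$
Subtract all multiples of $\eta_3$ from the observation. This linear map has determinant $\det(i\omega-A)/(i\omega(i\omega+r))\neq0$, so it leaves $\kappa_\tau$ unchanged. The two visible fluxes then have signal vector $w/\sqrt a$, where $w=(w_+,w_-)^\top$, and noise spectrum $\operatorname{diag}(1+\nu,1)$. The rank-one inversion formula gives
$$a\kappa_\tau=w^*Jw-\frac{\nu|(Jw)_1|^2}{1+\nu J_{11}} .$$
Inserting $J$ yields (20). ∎

Formula (20) shows which findings of [1] depend on the time resolution.

1. **Only $3\to2$ is sensitive** (Fig. 2B of [1]). Here $\kappa_\tau\propto(1+\chi+2\chi\nu)/(2+(1+\chi)\nu)$. This increases with $|\omega|$ when $\chi<1$, but is constant when $\chi=1$. The advantage of high frequencies disappears under continuous observation.

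2. **The input speeds up $1\to2$ and $2\to3$** (Fig. 3A). With $\rho=\alpha_{23}b/(\beta_{23}\bar Y_2)>0$,
$$\kappa_\tau\propto\frac{\omega^2+(r+\rho)^2}{\omega^2+r^2+(1+\chi)a'\alpha_{23}^2/a}.$$
The hidden edge adds a low-pass copy of the signal to the opening flux, and at low frequencies this copy is in phase with the direct one. Low frequencies are favored exactly when $\rho(2r+\rho)>(1+\chi)a'\alpha_{23}^2/a$. With unit rates and sensitivities this reads $5>1+\chi$, which holds at every resolution.

3. **The input speeds up $3\to2$ and $2\to1$** (Fig. 3B). The two edges interact only through the term $-2(1-\chi)w_-\operatorname{Re}w_+\ge0$ in the numerator of (20). At $\tau=0$ this term vanishes and $\kappa_0$ is additive. The superadditive gain in spectral efficiency disappears.

**Two states.** The same computation applies with $b=\nu=0$. If only binding is sensitive, then $\kappa_\tau=(1+\chi)w_+^2/(2a)$, and
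$$R(\tau)=\frac\gamma2\left(\sqrt{1+\big(1+\chi(a\tau)\big)\frac{\sigma^2w_+^2}{\gamma a}}-1\right).\tag{21}$$
Since $\chi>0$ at every finite $\tau$, we obtain a sharp criterion. *Among sampling schemes with $\Delta\to0$, the standard LNA gives the limiting rate of every receptor channel if and only if $N\Delta\to\infty$.*

The error at finite $\tau$ is not limited to a constant factor. If the input scales both rates equally, then $w_+=w_-$ and $\kappa_\tau=2\chi w_+^2/a$. The standard LNA gives zero, while the true limit is positive.

## IV. Discussion

Under (A1)–(A3), the large-population information rate of a partially observed network reduces to three Riccati equations, and at a stable steady state to one integral. The discreteness of the molecules survives in the limit only through the resolution matrix $J$.

In (21), the factor $1+\chi$ moves from $2$ to $1$ as the sampling coarsens. Its endpoints reproduce the discrepancy reported in [8], [10], [11], which Moor et al. connected to the advantage of maximum-likelihood sensing over time averaging [23]. By (19), $\chi\le\frac12$ once the whole population averages one binding event per sample. A readout that samples the occupancy must therefore nearly resolve single events to approach the reaction-based rate. For $1/N\ll\Delta\ll1$, the standard LNA is asymptotically exact, which confirms the suggestion in [11] for sampled readouts.

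The results have several limitations. They concern the information rate of an input generated by the network, not the capacity over all inputs, and they give no rate of convergence in $N$. They exclude reactions that change both signals, such as binding that depletes the ligand. Finally, we expect, but have not proved, that some tracking condition is necessary. A chaotic input that modulates only the noise of the output could transmit information that the Gaussian channel (4) does not represent.
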